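# Closing the Non-extensive Bridge – Exactly Poissonian Spacings from Large Gaussian Matrices with a Random Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a maximum-entropy ensemble, constrained only through $\mathrm{Tr}\,H^2$, can have exactly the Poisson nearest-neighbor-spacing distribution in the limit of large matrices. Spacings are measured in one unit common to the ensemble, and the entropy may depend on the matrix size. We prove that it can in the orthogonal, unitary and symplectic classes: the exponential distribution is a scale mixture of each of the three exact Gaudin–Mehta distributions. So is the semi-Poisson distribution and, in the unitary and symplectic classes, every Brody distribution with parameter between 0 and 1. The proof shows that, in the orthogonal and unitary classes, the complex moments of the spacing, divided by a gamma function, form an entire function with only real zeros.

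## 1. Introduction

The Gaussian ensembles of random-matrix theory maximize Shannon's entropy at a given mean value of $\mathrm{Tr}\,H^2$. Abul-Magd [1] replaced this entropy by that of Tsallis and calculated the nearest-neighbor-spacing (NNS) distribution for $2\times2$ matrices. As the entropic index grows, the distribution moves from the Wigner surmise in the direction of the Poisson law $e^{-s}$, but stops short of it. For index above one, the Tsallis ensembles of any size are Gaussian ensembles multiplied by a random scale [2,3]. One may therefore ask whether some other random scale, and with it some other entropy, completes the passage.

At the level of the surmise the answer is known. Superstatistical averages of the surmise give the semi-Poisson law $4se^{-2s}$ and, as a limiting case, the Poisson law [4]. Bohigas and Pato [5] follow such a transition for large matrices, but they too insert the surmise for the Gaussian spacing. There are also $2\times2$ models with an assigned spacing profile [6] and with Brody's distribution [7,8]. The invariant ensemble of Ref. [9] approaches Poisson statistics by a different mechanism, with a weight that is not a function of $\mathrm{Tr}\,H^2$.

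These results do not decide the question for large matrices. There one must undo a multiplicative convolution with the exact Gaudin–Mehta distribution, a Painlevé transcendent, and show that the outcome is nonnegative. Deconvolution is unstable, so the accuracy of the surmise does not help. A single zero of the Mellin transform in the right half-plane would make the answer negative. Zeros of Mellin transforms have been studied for level densities [10] but, to our knowledge, not for bulk spacings.

In this work we answer the question affirmatively for all three symmetry classes. Section 2 formulates the problem and the results. Section 3 derives the required properties of gap probabilities, Section 4 locates the zeros, and Section 5 constructs the random scales.

## 2. Ensembles with a random scale

Let $H_0$ be an $N\times N$ matrix with density $\propto e^{-\mathrm{Tr}H_0^2}$ and Dyson index $\beta=1,2$ or $4$. Measure its central spacing in units of the mean level distance at the band center. As $N\to\infty$, this spacing converges in law to the Gaudin–Mehta variable $S_\beta$ [11,12]. This variable has unit mean. Its density is $E_\beta''(s)$, where $E_\beta$ is the gap probability, and behaves as a positive multiple of $s^\beta$ at the origin.

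Let $R>0$ be independent of $H_0$, with $\langle R\rangle=1$ and $\langle R^2\rangle<\infty$. In the same unit, the central spacing of $H=RH_0$ converges to $RS_\beta$. We call the distribution of such a product *attainable* in the class $\beta$.

Each of these ensembles maximizes an entropy, by the construction of Ref. [13]. If $d$ is the real dimension of the matrix space, the density of $H$ is
$$P(H)=g(\mathrm{Tr}H^2),\qquad g(u)\propto\langle R^{-d}e^{-u/R^2}\rangle .$$
The function $g$ is strictly decreasing. Put $\sigma(p)=\int_0^pg^{-1}$, with $g^{-1}=0$ beyond $g(0+)$. Then $\sigma$ is concave, $\int\sigma(P)\,dH$ is finite, and any other density $\tilde P$ satisfies
$$\sigma(\tilde P)\le\sigma(P)+(\tilde P-P)\,\mathrm{Tr}H^2 .$$
Thus $P$ maximizes $\int\sigma(P)\,dH$ at fixed normalization and fixed $\langle\mathrm{Tr}H^2\rangle$. The function $\sigma$ depends on $N$, but the law of $R$ does not.

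**Theorem 1.**

(a) *The Poisson distribution $e^{-s}$ is attainable for $\beta=1,2$ and $4$.*

(b) *The gamma distribution $\propto s^{a-1}e^{-as}$, $a>0$, is attainable for $\beta=1,2$ if and only if $a\le\beta+1$. For $\beta=4$ it is attainable if $a\le4$ and is not attainable if $a>5$.*

(c) *For $\beta=2,4$, every unit-mean Brody distribution $\propto s^\omega e^{-cs^{\omega+1}}$ with $0\le\omega\le1$ is attainable.*

*In each attainable case the law of $R$ is unique.*

The case $a=2$ is the semi-Poisson law, and $a=\beta+1$ is the NNS distribution of the short-range plasma model [14].

For an entire function $F$ with Gaussian decay on the positive axis, define
$$\Phi[F](z)=\frac1{\Gamma(z)}\int_0^\infty t^{z-1}F(t)\,dt. \tag{1}$$
Splitting the integral at $t=1$ shows that this extends to an entire function of order at most one. As in Ramanujan's master theorem, it satisfies
$$F(-t)=\sum_{k\ge0}\Phi[F](-k)\,\frac{t^k}{k!}. \tag{2}$$
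With $\Phi_\beta=\Phi[E_\beta]$, two integrations by parts and analytic continuation give
$$\langle S_\beta^{\,z+1}\rangle=\Gamma(z+2)\,\Phi_\beta(z),\qquad \mathrm{Re}\,z>-\beta-2. \tag{3}$$

**Theorem 2.** *All zeros of $\Phi_1$ and $\Phi_2$ are real, negative and simple.*

*The zeros $-a_j$ of $\Phi_1$ satisfy $a_1=2$, $a_2=4$, and $a_j>2j$ for $j\ge3$.*

*The zeros $-d_j$ of $\Phi_2$ satisfy $(d_1,\dots,d_4)=(2,3,5,7)$, and $2j-1<d_j<2j$ for $j\ge5$.*

## 3. Gap probabilities

Let $K_t^+$ act on $L^2(0,1)$ with kernel $\frac2\pi\int_0^t\cos(ux)\cos(uy)\,du$, and define $K_t^-$ with sines in place of cosines. These operators are odd and entire in $t$, and lie between 0 and 1 for $t>0$. With $D_\pm(t)=\det(1-K_t^\pm)$, the classical formulas [11] are
$$E_1(s)=D_+(\tfrac{\pi s}2),\qquad E_2(s)=(D_+D_-)(\tfrac{\pi s}2),\qquad E_4(s)=\tfrac12(D_++D_-)(\pi s). \tag{4}$$
We write $\Phi_\pm=\Phi[D_\pm]$.

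We use two results of Ehrhardt [15, Theorems 4.7 and 4.8]. For $t>0$,
$$D_\pm(t)=e^{-t^2/4\mp t/2}\det\left[\Pi_t(1+\mathcal H_\pm)^{-1}\Pi_t\right], \tag{5}$$
and, with positive constants $C_\pm$,
$$D_\pm(t)\sim C_\pm\,t^{-1/8}e^{-t^2/4\mp t/2},\qquad t\to\infty. \tag{6}$$
Here $\Pi_t$ projects $L^2(0,\infty)$ onto $L^2(0,t)$, where the determinant is taken. The operator $\pm\mathcal H_\pm$ is the Hankel operator with symbol $((k-i)/(k+i))^{\mp1/2}$, on the branch that is continuous for $k\ne0$ and tends to 1 at infinity. Folding the Fourier integral of the symbol onto the cut from $0$ to $-i$ gives the kernel
$$\mathcal H_\pm(x,y)=\frac1\pi\int_0^1e^{-v(x+y)}w(v)^{\pm1}dv,\qquad w(v)=\sqrt{\frac{1-v}{1+v}}. \tag{7}$$

### 3.1 Signs of the Taylor coefficients

The Fredholm expansion reads $D_\pm(-t)=\sum_{n\ge0}e_n^\pm(t)$, where $e_0^\pm=1$ and
$$e_n^+(t)=\Big(\frac{2t}\pi\Big)^n\iint\det[\cos(tx_iu_j)]^2\,dx\,du .$$
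The integral runs over increasing $n$-tuples in $(0,1)$, and $e_n^-$ has sines. Expand the determinant by the Cauchy–Binet formula. Since generalized Vandermonde determinants are positive,
$$e_n^\pm(t)=t^{2n^2\mp n}\sum_{m\ge0}(-1)^mc^\pm_{nm}t^{2m},\qquad c^\pm_{nm}>0\quad(n\ge1). \tag{8}$$
For $n=1,\dots,4$ the leading powers are $1,6,15,28$ in the plus case and $3,10,21,36$ in the minus case. Hence (2) gives
$$\begin{gathered}\Phi_+(-2)=\Phi_+(-4)=0,\qquad\Phi_+(-3)<0,\\(-1)^j\Phi_+(-2j-2)>0\quad(2\le j\le12),\end{gathered} \tag{9}$$
and
$$\begin{gathered}\Phi_-(-k)=0\quad(k=1,2,4,6,8),\\(-1)^j\Phi_-(1-2j)>0\quad(2\le j\le5),\qquad(-1)^j\Phi_-(2-2j)>0\quad(6\le j\le18).\end{gathered} \tag{10}$$
Also $\Phi_-(-\frac32)=\Gamma(-\frac32)^{-1}\int_0^\infty t^{-5/2}(D_--1)\,dt<0$. Finally, $e_1^++e_1^-=2t/\pi$ implies
$$\Phi_+(-3)=-\Phi_-(-3). \tag{11}$$

The product $D_+D_-$ is the determinant of the full sine kernel. The $n$th Fredholm term of $(D_+D_-)(-t)$ is a positive multiple of $t^n\iint|\det e^{itx_iu_j}|^2dx\,du$, with variables in $(-1,1)$. By the Harish-Chandra–Itzykson–Zuber formula [11], this determinant is a constant times
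$$t^{n(n-1)/2}\Delta(x)\Delta(u)\int_{U(n)}e^{it\,\mathrm{Tr}(xVuV^\dagger)}dV,$$
where $\Delta$ is the Vandermonde determinant. The term is therefore a positive multiple of $t^{n^2}\langle\cos t\zeta_n\rangle$, with a bounded random variable $\zeta_n$ that vanishes identically only for $n=1$. Since $n^2\equiv0$ or $1\pmod4$, all contributions to a given power of $t$ have the same sign. For integers $k\ge0$ we obtain
$$\Phi_2(-k)=0\quad(k=2,3,5,7),\qquad(-1)^{\lfloor k/2\rfloor}\Phi_2(-k)>0\quad\text{otherwise}. \tag{12}$$

### 3.2 A Laplace representation

For $0\le f\le1$ on $(0,\infty)$, let $L_f$ be the bounded positive operator with kernel $\sqrt{f(u)f(v)}/[\pi(u+v)]$. Let $\langle\cdot\rangle_f$ denote the average over the determinantal point process with kernel $L_f(1+L_f)^{-1}$. We need three standard facts (see [16] for background).

(i) If $L_f$ is of trace class, the configuration $v_1>\dots>v_n$ has weight
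$$\prod_i\frac{f(v_i)}{2\pi v_i}\prod_{i<j}\Big(\frac{v_i-v_j}{v_i+v_j}\Big)^2$$
by Cauchy's determinant. The total weight is $Z(f)=\det(1+L_f)$. This expansion of $Z$ does not require $f\le1$.

(ii) The correlation functions are at most $\prod_i f(v_i)/(2\pi v_i)$. Hence, for $h\ge1$,
$$\Big\langle\prod_ih(v_i)\Big\rangle_f\le\exp\int(h-1)f\,\frac{dv}{2\pi v}. \tag{13}$$

(iii) Pointwise convergence of $f$ implies local trace-norm convergence of the kernels, and so convergence of the processes. Indeed, the kernel is $B^*(1+BB^*)^{-1}B$ with $B=L_1^{1/2}\sqrt f$. This $B$ converges strongly, as does its adjoint, and it converges in Hilbert–Schmidt norm on compact intervals.

Write $\langle\cdot\rangle_*$ for the process $\{v_1,v_2,\dots\}$ with $f=w^4\mathbf 1_{(0,1)}$. Put $v_0=1$ and
$$b=2\sum_{i\ge0}v_i,\qquad\xi=b-\tfrac32,\qquad\varphi(v)=\frac{e^{-v}}{w(v)},\qquad U(y)=\prod_{i\ge0}\varphi\Big(\frac{yv_i}b\Big).$$
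Note that $\ln\varphi(v)=v^3/3+v^5/5+\cdots$ has nonnegative coefficients.

**Lemma 1.** *There are random variables $X_\pm\ge\pm\frac12$ such that, for all real $t$,*
$$D_\pm(t)=e^{-t^2/4}\langle e^{-tX_\pm}\rangle. \tag{14}$$
*For bounded continuous $\phi$, the average $\langle e^{X_\pm^2/2}\phi(X_\pm)\rangle$ is a fixed positive multiple of*
$$J_\pm=\Big\langle b^{-1/8}\int_0^bf_\pm(y)\,\phi(y\pm\tfrac12)\,dy\Big\rangle_*,\qquad f_\pm(y)=y^{-7/8}e^{y^2/2}U(y)^{\mp1}. \tag{15}$$
*Moreover, for $G\ge0$,*
$$\Big\langle G(\xi)\prod_{i\ge1}w(v_i)^{-3}\Big\rangle_*\le e^{0.179}\,\langle G(X_+)\rangle. \tag{16}$$

*Proof.* Write $[f]_\epsilon=f\mathbf 1_{(\epsilon,1)}$, and restrict the integral (7) to $v>\epsilon$. As $\epsilon\downarrow0$, the resulting trace-class operators $\mathcal H_\epsilon$ increase to $\mathcal H$. Then $\Pi_t\mathcal H_\epsilon(1+\mathcal H_\epsilon)^{-1}\Pi_t$ increases and is bounded by the trace-class operator $\Pi_t\mathcal H\Pi_t$, so it converges in trace norm.

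As in proofs of the Borodin–Okounkov formula, we use Jacobi's identity
$$\det[\Pi_t(1+\mathcal H_\epsilon)^{-1}\Pi_t]=\frac{\det(1+\Pi_t^\perp\mathcal H_\epsilon\Pi_t^\perp)}{\det(1+\mathcal H_\epsilon)} .$$
It turns (5) into
$$e^{t^2/4\pm t/2}D_\pm(t)=\lim_{\epsilon\to0}\frac{Z([w^{\pm1}e^{-2tv}]_\epsilon)}{Z([w^{\pm1}]_\epsilon)}. \tag{17}$$

In (i), call the largest point $\kappa$ and the others $\kappa v_i$. With $Z_\epsilon=Z([w^4]_\epsilon)$, the numerator of (17) becomes
$$1+\int_\epsilon^1\frac{d\kappa}{2\pi\kappa}\,Z_{\epsilon/\kappa}\Big\langle e^{-tb\kappa}\prod_{i\ge0}w(\kappa v_i)^{\pm1}\Big\rangle_{[w^4]_{\epsilon/\kappa}} .$$

The ratio $Z_{\epsilon/\kappa}/Z_\epsilon$ is the probability that the process with $f(v)=[w^4]_\epsilon(\epsilon v)$ leaves $(1,1/\kappa)$ empty. By (iii) it has a limit in $(0,1)$. The limit is monotone and multiplicative in $\kappa$, so it equals $\kappa^\alpha$ for some $\alpha>0$. Thus $Z_\epsilon$ is regularly varying and tends to infinity, and Potter's bound gives $Z_{\epsilon/\kappa}/Z_\epsilon\le C\kappa^{\alpha/2}$.

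By (ii), points near 0 or 1 contribute uniformly little to $b$ and to $\sum_{i\ge1}\ln w(v_i)$. By (13), $\prod_{i\ge1}w(v_i)^{-4}$ has uniformly bounded mean, so its lower powers are uniformly integrable. We may therefore divide by $Z_\epsilon$ and pass to the limit:
$$e^{t^2/4\pm t/2}D_\pm(t)\propto\int_0^1\kappa^{\alpha-1}\Big\langle e^{-tb\kappa}\prod_{i\ge0}w(\kappa v_i)^{\pm1}\Big\rangle_*d\kappa .$$
The right side is asymptotic to a multiple of $t^{-\alpha}$, so (6) gives $\alpha=1/8$.

This proves (14) for $t\ge0$, with $X_\pm=b\kappa\pm\frac12$. It extends to all real $t$ because $D_\pm$ is entire and the measure is positive. Since $|D_\pm(t)|\le e^{2|t|/\pi}$ on the real axis, $\langle e^{X_\pm^2/2}\rangle$ is finite. Equation (15) follows on substituting $y=b\kappa$ and using $\prod_{i\ge0}w(yv_i/b)=e^{-y/2}/U(y)$.

Finally, weighting the process $[w^4]_\epsilon$ by $\prod w(v_i)^{-3}$ produces the process $[w]_\epsilon$. By (17), under the normalized limiting weight, $\xi$ has the law of $X_+$. By (13), the logarithm of the normalizing constant is at most
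$$\int_0^1\frac{w-w^4}{2\pi v}\,dv=\frac{2+\ln2-\pi/2}{2\pi}<0.179 .\qquad\square$$

We also need a moment bound. For $t>0$, let $\rho(t)$ be the trace of $K_t^+$ minus its largest eigenvalue. The product over eigenvalues gives $\frac12[D_+(t)+D_+(-t)]\le e^{\rho(t)}$. With the constant function as a trial vector,
$$\rho(t)\le\frac1\pi\int_0^t\Big[1-\frac{\sin u}u\Big(\frac{2\sin u}u-\cos u\Big)\Big]du\le\frac{t^2}{2\pi^2}.$$
Here the square bracket is at most $u/\pi$. For $u\le\pi$ this follows from $\sin u\ge u(1-u/\pi)$ and $2\sin u\ge u(1+\cos u)$. For $u\ge\pi$ it follows from $\sin2u\le2(u-\pi)$.

Hence $\langle\cosh tX_+\rangle\le\exp[(1+2/\pi^2)t^2/4]$. A Gaussian average over $t$ yields
$$\langle e^{X_+^2/2}\rangle\le\Big(\frac12-\frac1{\pi^2}\Big)^{-1/2}<1.584,\qquad\langle e^{3X_+^2/4}\rangle\le\Big(\frac14-\frac3{2\pi^2}\Big)^{-1/2}<3.2 .$$
Define
$$W=e^{b^2/2-2}\prod_{i\ge1}\varphi(v_i),\qquad M=1.04+0.02\,e^{\xi^2/4}.$$
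Since $\varphi\le\varphi^3$, we have $W\le e^{\xi^2/2-1/8}\prod_{i\ge1}w(v_i)^{-3}$. Then (16) gives
$$\langle WM\rangle_*\le e^{0.054}\,(1.04\cdot1.584+0.02\cdot3.2)<1.81. \tag{18}$$

## 4. Zeros of the moment functions

### 4.1 Comparison with an oscillator

Consider the harmonic oscillator on a half-line,
$$-\phi''+x^2\phi=(2\lambda+1)\phi\quad(x>x_0),\qquad\phi'(x_0)=0. \tag{19}$$
Let $\lambda_0<\lambda_1<\cdots$ be its eigenvalues, and let $\phi_j$ be the eigenfunctions, normalized by $\phi_j(x_0)=1$.

**Lemma 2.** *Let $F(t)=e^{-t^2/4}\langle e^{-tX}\rangle$, where $X\ge x_0$ and $\langle e^{X^2/2}\rangle<\infty$, and let $\Phi=\Phi[F]$.*

(a) *$(-1)^j\Phi(-\lambda_j)$ has the sign of $\langle e^{X^2/2}\phi_j(X)\rangle$.*

(b) *Suppose that $\tau_0<\tau_1<\cdots$, that $\tau_j=\lambda_j$ for large $j$, and that $(-1)^j\Phi(-\tau_j)>0$ for all $j$. Then $\Phi$ has one simple zero in each interval $(-\tau_j,-\tau_{j-1})$, and no other zero in the complex plane.*

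*Proof.* The parabolic cylinder function $u_z(x)=e^{-x^2/2}\,\Phi[e^{-t^2/4-xt}](z)$ is the decaying solution of the differential equation (19) with $\lambda=-z$. So the entire function $\Psi(z)=-\frac12u_z'(x_0)$ has simple zeros at the $-\lambda_j$ and no others. Green's identity gives
$$(z+\lambda_j)\int_{x_0}^\infty u_z\phi_j\,dx=\Psi(z).$$
The case $j=0$ shows that $\Psi>0$ for large positive $z$.

For $z\ge1$ the eigenfunction expansion of $u_z$ converges unconditionally in the form norm of the oscillator, and hence uniformly. Inserting it into $\Phi(z)=\langle e^{X^2/2}u_z(X)\rangle$, we obtain
$$\Phi(z)=\Psi(z)\sum_{j\ge0}\frac{c_j}{z+\lambda_j},\qquad c_j=\frac{\langle e^{X^2/2}\phi_j(X)\rangle}{\|\phi_j\|^2}. \tag{20}$$
The series converges absolutely, so the identity holds for all $z$. This gives (a).

Let $\Phi^{(n)}$ be the right side of (20) with the sum restricted to $j\le n$. Its zeros are the $-\lambda_j$ with $j>n$, together with the zeros of a polynomial of degree at most $n$. It converges locally uniformly to $\Phi$, and agrees with $\Phi$ at $-\lambda_0,\dots,-\lambda_n$. For large $n$ it therefore alternates in sign at $-\tau_0,\dots,-\tau_n$. This accounts for all zeros of the polynomial, and Hurwitz's theorem gives (b). $\square$

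### 4.2 The unitary class

Take $F(t)=(D_+D_-)(t/\sqrt2)$. Lemma 2 applies with $x_0=0$ and $X=(X_++X_-)/\sqrt2$, the two summands being independent. The moment condition holds because $\langle e^{tX}\rangle\le e^{t^2/4+C|t|}$.

Here $\lambda_j=2j$. Choose $\tau_1=5/2$ and $\tau_j=2j$ otherwise. The required signs follow from (12) and from (3), which gives
$$\Phi_2(-\tfrac52)=\langle S_2^{-3/2}\rangle/\Gamma(-\tfrac12)<0 .$$
The remaining values in (12) then place the zeros as stated in Theorem 2.

### 4.3 Signs at the high eigenvalues

For $\Phi_\pm$ we take $x_0=\pm\frac12$. The eigenvalues are no longer integers, and we must estimate (15). Let $\phi$ be an eigenfunction with $\Omega^2=2\lambda+1\ge57$.

For $\ell\ge3/2$, let $A(\ell)$ be the least number such that $|\phi|\le A$ on $[x_0,\ell]$ and $|\int_I\phi|\le2A/\Omega$ for every interval $I\subset[x_0,\ell]$. We claim that
$$A(\ell)\le\frac{\Omega^2}{\Omega^2-\ell^2-\frac14}\quad\text{if }\ell^2+\tfrac14<\Omega^2,\qquad A(\ell)\le0.22\,\ell^2\quad\text{if }\ell\ge5. \tag{21}$$

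To see this, put $\mathcal E=\phi'^2+(\Omega^2-x^2)\phi^2$, so that $\mathcal E'=-2x\phi^2$. For $x<0$ the quotient $\mathcal E/(\Omega^2-x^2)$ decreases from the value 1. For $x>0$ the function $\mathcal E$ itself decreases, and it tends to zero. Also $|\phi'|$ decreases beyond $x=\Omega$. Consequently
$$\mathcal E\le\Omega^2,\qquad|\phi'|\le\Omega,\qquad\int_{x>0}2x\phi^2\,dx\le\Omega^2,\qquad|\phi|\le\Big(1-\frac{x^2}{\Omega^2}\Big)^{-1/2}\ \ (x<\Omega), \tag{22}$$
and $|\phi|\le1$ for $x\le0$. We combine these with the identity
$$\Omega^2\int_I\phi=-[\phi']_I+\int_Ix^2\phi .$$

The second mean value theorem, applied on each side of 0, bounds the last integral by $(\ell^2+\frac14)\sup_I|\int_I\phi|$. This gives the first bound in (21).

Alternatively, the Cauchy–Schwarz inequality bounds the same integral by $\frac1{24}+\Omega\ell^2/\sqrt8$. Thus $\frac\Omega2|\int_I\phi|\le1.003+0.177\ell^2$. For $x>0$, the second and third bounds in (22) imply $2x|\phi(x)|^3/(3\Omega)\le\Omega^2$. Together with the fourth, this gives $|\phi|\le\Omega$ everywhere. Then $\Omega^2\phi^2\le\mathcal E+x^2\phi^2$ gives $\phi^2\le1+x^2$. The second bound in (21) follows.

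**Lemma 3.** *For an eigenfunction $\phi$ of (19), we have $J_+>0$ if $x_0=\frac12$ and $\Omega^2\ge57$, and $J_->0$ if $x_0=-\frac12$ and $\Omega^2\ge71$.*

*Proof.* Write $\phi$ for $\phi(x_0+y)$ and $A$ for $A(x_0+b)$. We split $f_\pm=h+(f_\pm-h)$, where $h(y)=(y^{-7/8}-1)_+$.

*The main term.* For $0\le y\le1$, (22) gives $|x^2\phi|\le2.3$. Variation of constants then gives $|\phi-\cos\Omega y|\le2.3\,y/\Omega$. Moreover $\int_0^1yh\,dy=7/18$, and
$$\int_0^1h\cos\Omega y\,dy=\frac7{8\Omega}\int_0^1y^{-15/8}\sin\Omega y\,dy\ge\Gamma(\tfrac18)\cos(\tfrac\pi{16})\,\Omega^{-1/8}-\frac7{4\Omega^2}.$$
Hence
$$\int_0^1h\phi\,dy\ge7.389\,\Omega^{-1/8}-1.13\,\Omega^{-1}\ge7.19\,\Omega^{-1/8}.$$
By (ii), $\langle b\rangle_*\le2+(3-4\ln2)/\pi<2.073$. Jensen's inequality gives $\langle b^{-1/8}\rangle_*>0.912$. So $h$ contributes more than $6.5\,\Omega^{-1/8}$ to $J_\pm$.

*The remainder in $J_-$.* The function $f_--h$ is positive and increasing on $(0,b)$. Indeed, it equals $1+y^{-7/8}(e^{y^2/2}U-1)$ for $y\le1$ and $f_-$ for $y\ge1$. Decompose it into indicators of intervals $(a,b)$, and use $|\int_a^b\phi|\le A\min(b-a,2/\Omega)$. This gives
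$$\Big|\int_0^b(f_--h)\phi\,dy\Big|\le A\int_{b-2/\Omega}^bf_-\,dy .$$
On the last interval $y>3/2$, so $y^{-7/8}e^{y^2/2-y/b}$ is increasing there. Therefore $f_-\le eWb^{-7/8}\sqrt{2b/(b-y)}$, and
$$b^{-1/8}\Big|\int_0^b(f_--h)\phi\,dy\Big|\le2\sqrt2\,e\,\Omega^{-1/2}\,WA\sqrt{2/b}.$$

We check that $A\sqrt{2/b}\le M$.

- For $2\le b\le6$, use the first bound in (21) with $\Omega^2=71$ and $\ell=b-\frac12$. The resulting bound is log-convex in $b$, and its endpoint values are below $1.037$ and $1.013$.
- For $b\ge6$, the second bound gives $0.128(\xi+1)^2$. At $\xi=4.5$ this is below $3.9$ while $M>4.1$, and $M$ grows faster afterwards.

By (18), and since $6.5\cdot71^{3/16}>14.4$,
$$J_->6.5\,\Omega^{-1/8}-14\,\Omega^{-1/2}>0 .$$

*The remainder in $J_+$.* Here
$$f_+-h=\big[y^{-7/8}e^{y^2/2}-h\big]\,U^{-1}-\big[y^{-7/8}(U-1)\big]\,U^{-1}(1-y^{7/8})_+ .$$
Each square bracket is nonnegative and increasing, and is multiplied by a decreasing function with values in $[0,1]$. The first bracket is at most $b^{-7/8}e^{b^2/2}$, a number larger than 4. The second matters only for $y\le1$, where it is at most $U(1)-1\le\varphi(\frac12)-1<0.06$. Decomposing both products into indicators of intervals, we find
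$$b^{-1/8}\Big|\int_0^b(f_+-h)\phi\,dy\Big|\le1.02\,e^2\,\Omega^{-1}\,W\,\frac{2A}b .$$

As before, $2A/b\le1.3M$. With $\Omega^2=57$ and $\ell=b+\frac12$, the endpoint values on $2\le b\le6$ are below $1.13$ and $1.32$. For $b\ge6$ the bound is $0.074(\xi+2)^2\le M$. Thus (18) gives
$$J_+>6.5\,\Omega^{-1/8}-18\,\Omega^{-1}>0 .\qquad\square$$

### 4.4 The zeros of $\Phi_+$ and $\Phi_-$

It remains to join Lemma 3 to the signs (9) and (10). Let $\lambda_j^\pm$ be the eigenvalues for $x_0=\pm\frac12$.

For an integer $k\ge0$, put $\Omega^2=2k+1$. Define the Prüfer angle of the $k$th Hermite function $u$ by $\tan\vartheta=u'/(\Omega u)$ and $\vartheta(+\infty)=-\pi/2$. Then
$$\vartheta(0)=\frac{k\pi}2,\qquad\vartheta'=-\Omega+\frac{x^2}\Omega\cos^2\vartheta .$$
It follows that
$$\vartheta(\pm\tfrac12)=\frac{k\pi}2\mp\Big(\frac\Omega2-\delta\Big),\qquad0\le\delta\le\frac1{24\Omega}.$$
By Sturm's theory, $k-\lambda_j^\pm$ has the sign of $\vartheta(\pm\frac12)-j\pi$. Taking $k=2j+2$, $k=35$ and $k=2j-2$ in turn gives
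$$\lambda_j^+>2j+2\quad(j\ge13),\qquad35<\lambda_j^-<2j-2\quad(j\ge19). \tag{23}$$
Lemma 3 covers all these eigenvalues.

For $\Phi_+$, apply Lemma 2 with
$$(\tau_0,\dots,\tau_{12})=(0,3,6,8,\dots,26),\qquad\tau_j=\lambda_j^+\quad(j\ge13).$$
All zeros $-a_j$ are real and simple, with $a_1=2$, $a_2=4$, and $a_j>\tau_{j-1}\ge2j$ for $j\ge3$. Since $\Phi_1=(2/\pi)^z\Phi_+$, this completes the proof of Theorem 2.

For $\Phi_-$, take
$$(\tau_0,\dots,\tau_{18})=(0,\tfrac32,3,5,7,9,10,12,\dots,34),\qquad\tau_j=\lambda_j^-\quad(j\ge19).$$
Its zeros $-m_j$ are again real and simple, and
$$(m_1,\dots,m_5)=(1,2,4,6,8),\qquad m_{j+1}\le2j\le a_j\quad(j\ge1). \tag{24}$$

## 5. Exact spacing distributions

Call a function *admissible* if it equals $\int e^{-zr}\nu(dr)$ on $\mathrm{Re}\,z\ge-1$, for a positive measure $\nu$ on the real line. Products of admissible functions are admissible. By (3), the law of a unit-mean variable $V$ is attainable whenever
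$$\frac{\langle V^{z+1}\rangle}{\Gamma(z+2)\,\Phi_\beta(z)} \tag{25}$$
is admissible. Indeed, (25) equals 1 at $z=-1$ and at $z=0$, so it is then $\langle R^{z+1}\rangle$ for a variable $R$ of unit mean. The law of $R$ is unique, because the characteristic function of $\ln S_\beta$ is analytic and has at most isolated zeros.

For $1<m\le a$, each of the functions
$$\frac{e^{z/m}}{1+z/m},\qquad\frac{(1+z/a)\,e^{-z/a}}{(1+z/m)\,e^{-z/m}} \tag{26}$$
is the Laplace transform of a centered random variable of variance at most $m^{-2}$. Up to a shift, the first variable is exponential, and the second is a mixture of an exponential and an atom at zero. A product of such factors with $\sum m^{-2}<\infty$ is therefore the transform of a convergent sum of independent variables, for $\mathrm{Re}\,z>-\min m$. For factors of the first kind this is Schoenberg's construction of Pólya frequency functions [17].

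**Orthogonal and unitary classes.** Theorem 2 and Hadamard's factorization give
$$\Phi_1(z)=e^{cz}\prod_j(1+z/a_j)\,e^{-z/a_j},$$
and likewise for $\Phi_2$. Thus $1/\Phi_1$ and $1/\Phi_2$ are admissible. For the Poisson law $\langle V^{z+1}\rangle=\Gamma(z+2)$, so this proves Theorem 1(a) for $\beta=1,2$.

The scale is explicit in terms of the zeros. With independent unit exponentials $\varepsilon_j$,
$$\ln R=\mathrm{const}+\sum_{j\ge1}\frac{1-\varepsilon_j}{a_j-1} \tag{27}$$
for $\beta=1$. The same formula holds with $d_j$ for $\beta=2$.

**Symplectic class.** Now $\Phi_4=\frac12\pi^{-z}(\Phi_++\Phi_-)$ is a sum, and we proceed without locating its zeros. Put
$$Q(z)=(1+z)\,\frac{\Phi_+(z)}{\Phi_-(z)} .$$
By (24), $Q$ is an exponential times a product of factors of the second kind in (26), with $(a,m)=(a_j,m_{j+1})$. The first two factors equal 1. Hence $Q(z)=\langle e^{-zT}\rangle$ for $\mathrm{Re}\,z>-6$, with a real random variable $T$.

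By (6), $D_+\le CD_-$ on the positive axis. So $Q(z)\le C(1+z)$ for $z>0$, which forces $T\ge0$.

By (11), $Q(-3)=2$. Therefore
$$1+z+Q(z)=(z+3)\,[1-\eta(z)],\qquad\eta(z)=\frac{Q(-3)-Q(z)}{z+3}=\Big\langle\int_0^Te^{3(T-r)}e^{-zr}dr\Big\rangle .$$
Dividing out a real characteristic root in this way is a familiar device for delay equations [18]. The function $\eta$ is admissible, and $\eta(-1)=1-\frac12Q(-1)<1$. So $\sum_n\eta^n$ is admissible as well. We obtain
$$\frac1{\Phi_4(z)}=\frac{2\pi^z}{z+3}\cdot\frac{1+z}{\Phi_-(z)}\cdot\sum_{n\ge0}\eta(z)^n . \tag{28}$$
The middle factor is admissible by (24) and (26). This proves Theorem 1(a) for $\beta=4$.

**Gamma distributions.** For integer $a\ge2$, (25) is a positive constant times
$$a^{-z}\,\frac{(z+2)\cdots(z+a)}{\Phi_\beta(z)} .$$
For $(\beta,a)=(1,2)$, $(2,3)$ and $(4,4)$, the linear factors simply cancel admissible factors in the Hadamard products or in (28). These laws are therefore attainable. A gamma variable of smaller shape is obtained by multiplying by an independent beta variable, which can be absorbed in $R$.

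Conversely, $\langle S_\beta^{-\beta-1}\rangle=\infty$, so every attainable law has an infinite moment of order $-\beta-1$. This excludes $a>\beta+1$ and proves part (b).

**Brody distributions.** For $\omega=1$ we have $\langle V^{z+1}\rangle\propto c^{-z/2}\,\Gamma(\frac{z+3}2)$. By the duplication formula, (25) is a positive constant times an exponential times
$$\frac1{\Gamma(1+z/2)\,\Phi_\beta(z)} .$$
The zeros of $1/\Gamma(1+z/2)$ are the points $-2j$, $j\ge1$. For $\beta=2$ we pair them with the zeros $-d_j$, where $d_j\le2j$. For $\beta=4$ we pair them with the poles $-m_{j+1}$ of the middle factor of (28), where $m_{j+1}\le2j$. In both cases the pairs are factors of the second kind in (26), so the law with $\omega=1$ is attainable.

For $0\le\omega<1$, the survival function $e^{-cs^{1+\omega}}$ is completely monotone in $s^2$. The law is thus a scale mixture of the one with $\omega=1$, and is attainable too. This completes the proof of Theorem 1.

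## 6. Conclusion

The failure of the Tsallis ensembles to reach the Poisson NNS distribution is due to the particular entropy. In each of the three symmetry classes, exactly one unit-mean random scale turns the large-$N$ Gaussian spacing into an exponential one, and the resulting ensemble maximizes a concave, size-dependent entropy under the usual quadratic constraint. In the orthogonal and unitary classes this follows from a property of the Gaudin–Mehta laws themselves: their normalized moment functions have only real zeros.

These ensembles are not ergodic, and their levels do not form a Poisson process. Each matrix, unfolded separately, has Wigner–Dyson statistics, and ratios of consecutive spacings are unaffected by $R$. Even an exactly exponential histogram of spacings pooled over an ensemble is therefore compatible with fully chaotic spectra.

We have not decided the gamma laws with $4<a\le5$ in the symplectic class, or the range of Brody parameters attainable in the orthogonal class. Other values of $\beta$, for which the formulas (4) are not available, also remain open.
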